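# Local Steps in Federated Adversarial Learning: A Threshold between Convergence and Takeover

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated adversarial learning (FAL), each client takes $K$ gradient steps on perturbed data before the server averages the local models. The convergence theory of centralized adversarial training asks only that the perturbations be small. We show that local steps change this, and we determine how many steps it takes. We study over-parameterized two-layer ReLU networks trained with the absolute loss on separated data, and write $h$ for the local step size measured in function space. If every client uses the worst-case attack, FAL reaches robust loss $O(h)$ for every $K$. If some clients receive arbitrary bounded perturbations, the others still reach loss $O(h\sqrt K)$. Our main result shows what happens beyond this range. Once $Kh^2$ exceeds a constant, an adversary who perturbs one input of one client can dictate the predictions of the global model on all the other clients' data, for any prescribed number of rounds. It changes no label, and every client follows the protocol. This holds for every separated dataset in dimension at least six and every positive perturbation radius. The threshold is therefore $K\asymp h^{-2}$.

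## 1 Introduction

Federated learning (FL) trains one model on data held by many clients. Its standard algorithm, FedAvg [MMR+17], saves communication by letting each client take many gradient steps between two averaging rounds.

Adversarial training [MMS+18] replaces each input, at each step, by a nearby point chosen by an attack. For wide networks it provably converges [GCL+19, ZPD+20]. The proofs use online gradient descent, so they never examine how the attack chooses its point. Any perturbation of radius at most $\rho$ is allowed.

Li, Song and Yang [LSY22] combined the two methods into *federated adversarial learning* (FAL), and they kept the attack unspecified. They motivate their work by suggesting that local steps create vulnerabilities of their own. Their convergence statement, however, is the same for every number $K$ of local steps and every $\rho$-bounded adversary. This leaves a basic question open:

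> *Do local steps give a $\rho$-bounded adversary any power that it lacks in centralized training, and if so, how many steps does it need?*

One might expect them not to. On separated data, a single function fits every permitted perturbation of every example, so the clients never disagree. Once a client has fitted its data, its steps alternate in sign and nearly cancel. Moreover, one perturbed input has only $d$ coordinates, while the other clients may hold far more than $d$ examples.

We show that enough local steps give the adversary control of the other clients' predictions. Let $h$ be the local step size in function space. Our contributions are as follows.

- **Convergence.** Clients that use the worst-case attack, or no attack, reach loss $O(h\sqrt K)$ whatever perturbations the remaining clients receive. If all clients are of this kind, the bound is $O(h)$ for every $K$.
- **Takeover.** If $Kh^2$ is large enough, perturbing one example suffices to prescribe the global predictions on any finite set of inputs outside that client's remaining data. No genericity or relation between sample size and dimension is needed.
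- **A correction.** The step size $\eta_{\mathrm{local}}=1/K$ of [LSY22, Theorem 4.1] does not guarantee convergence. We give a counterexample with one data point.

## 2 Related Work

**Federated adversarial learning.** Our model comes from [LSY22], which builds on the centralized analyses of Gao et al. [GCL+19] and Zhang et al. [ZPD+20]. The uniform comparison between a network and its linearization that we use follows [ZPD+20].

**Local steps under interpolation.** For smooth convex losses with a common minimizer, Qin, Etesami and Uribe [QEU22] show that the step size need not shrink with $K$. Like them, we track the distance to a common minimizer. For nonsmooth losses, the usual bound on client drift is of order $Kh$; see [RK26] for a recent example. In our setting the resulting error is of order $h\sqrt K$, and of order $h$ under worst-case attacks.

**Instability of subgradient methods.** The closest earlier result is that of Bassily, Feldman, Guzmán and Talwar [BFGT20]. They show that two subgradient trajectories can separate by order $h\sqrt K$ in $K$ steps, and they prove a matching upper bound. The $h\sqrt K$ term in our upper bound has the same origin. Their lower bound uses a specially built loss in dimension at least $\min\{K,h^{-2}\}$, and it controls only a distance. Ours uses the absolute loss and a ReLU network in fixed dimension, holds on every separated dataset, and prescribes the predictions. Josz and Lai [JL24] study how constant-step subgradient methods can drift away from minima. Our inequality (2) is in the spirit of the energy arguments for symmetric threshold networks [GO80].

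**Poisoning.** A client that may send arbitrary updates can replace the global model [BCMC19, BVH+20], and our last step uses this idea. Farhadkhani et al. [FGHV22] reduce such attacks to data poisoning in convex personalized FL, allowing the attacker to fabricate a whole dataset. Bouaziz et al. [BEU24] carry out a related reduction experimentally for neural networks. Sequential poisoning has been treated as a control problem [ZZL20], and even the order of the data can be exploited [SSK+21]. Our adversary may only move one correctly labelled input inside an arbitrarily small ball.

## 3 Problem Formulation

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$ and $\sigma(z)=\max\{z,0\}$, with $\sigma'(z)=\mathbb 1\{z\ge0\}$. For vectors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. For functions, they refer to the Hilbert space $\mathcal H$ defined below, and $\|\cdot\|_\infty$ is the supremum norm.

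### 3.2 Problem Setup

Let $d\ge6$ and $\mathcal X=\{x\in\mathbb R^d:\|x\|=1,\ x_d=1/2\}$. For $\rho>0$, let $\mathcal B(x,\rho)$ be the closed ball of radius $\rho$ about $x$ in $\mathcal X$.

**Definition 3.1 (Dataset).** Client $c\in[N]$ holds examples $(x_{c,j},y_{c,j})\in\mathcal X\times[-1,1]$ for $j\in[J]$. The data are *separated*: the inputs of any two different examples are more than $2\rho$ apart.

**Definition 3.2 (Network and initialization).** The network is
$$f_U(x)=\sum_{r=1}^m a_r\,\sigma(\langle U_r,x\rangle+b_r).$$
The entries of $U(0)$ and $b$ are $\mathcal N(0,1/m)$, each $a_r$ is uniform on $[-m^{-1/3},m^{-1/3}]$, and all are independent. Only $U$ is trained.

The expected tangent kernel is $\frac16m^{1/3}\Phi$, where
$$\Phi(x,x')=\langle x,x'\rangle\Big(\frac12+\frac1\pi\arcsin\frac{1+\langle x,x'\rangle}2\Big).$$
Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Phi$, and put $\Phi_x=\Phi(x,\cdot)$. Then $\|\Phi_x\|=1$, so $\|g\|_\infty\le\|g\|$ for $g\in\mathcal H$.

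By Lemma B.1, some $f^*\in\mathcal H$ equals $y_{c,j}$ on all of $\mathcal B(x_{c,j},\rho)$, for every $c$ and $j$. We fix one such function and set $R=\|f^*\|$.

**Definition 3.3 (Adversary).** At each local step, a *$\rho$-bounded adversary* supplies a point $\tilde x_{c,j}\in\mathcal B(x_{c,j},\rho)$ for each example. It may use the data, the initialization and the history of the run.

The adversary is *exact at client $c$* if there are fixed nonempty compact sets $B_{c,j}\subseteq\mathcal B(x_{c,j},\rho)$ such that $\tilde x_{c,j}$ always maximizes $|f-y_{c,j}|$ over $B_{c,j}$. Here $f$ is the current local network, and ties are broken by a fixed rule. For such a client we put
$$\mathcal L_c(f)=\frac1J\sum_{j=1}^J\max_{x\in B_{c,j}}|f(x)-y_{c,j}|.$$

The worst-case attack is exact, and then $\mathcal L_c$ is the robust loss. Leaving the data unperturbed is also exact. The adversary of [LSY22] has no memory. We allow memory, as the online-learning arguments of [GCL+19, ZPD+20] do without change.

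### 3.3 Federated Adversarial Learning

We train with the absolute loss. After multiplication by a constant, it is a Lipschitz convex loss in the sense of [LSY22].

**Algorithm 1 (FAL).** For $t=0,\dots,T-1$:

1. *ClientUpdate.* Each client $c$ sets $W=U(t)$ and repeats the following $K$ times. It receives $\tilde x_{c,1},\dots,\tilde x_{c,J}$ from the adversary. It sets $s_j=1$ if $f_W(\tilde x_{c,j})<y_{c,j}$, and $s_j=-1$ otherwise. It then updates
$$W\leftarrow W+\frac{\eta_{\mathrm{local}}}J\sum_{j=1}^Js_j\nabla_Wf_W(\tilde x_{c,j}).$$
The result is $W_c(t,K)$.
2. *ServerExecution.* The server sets
$$U(t+1)=U(t)+\frac{\eta_{\mathrm{global}}}N\sum_{c=1}^N\big(W_c(t,K)-U(t)\big).$$

Each step uses the $J$ points just generated, following the online description in [LSY22, Section 5]. Their pseudocode can also be read as retaining earlier points of the round. We do not analyze that variant.

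We write
$$h=\tfrac16m^{1/3}\eta_{\mathrm{local}},\qquad \eta=\eta_{\mathrm{global}},$$
and assume $h,\eta\in(0,1]$. The network is *wide* if $m\ge(C_0dTK/h)^{C_0}$ for a suitable absolute constant $C_0$.

## 4 Our Results

Both theorems hold on one event of probability $1-\exp(-\Omega(m^{1/3}))$ that depends only on the initialization.

**Theorem 4.1 (Convergence).** *Suppose the network is wide. Let the adversary be $\rho$-bounded, and exact at every client in $\mathcal E\subseteq[N]$. Put $N_0=N-|\mathcal E|$. Then*
$$\frac1T\sum_{t=0}^{T-1}\frac1N\sum_{c\in\mathcal E}\mathcal L_c(f_{U(t)})\le\frac R{\sqrt{\eta T}}+\frac{R^2}{2\eta TKh}+3h+h\sqrt{\frac{2KN_0}N}.$$

Our main result shows that the last term reflects a real attack.

**Theorem 4.2 (Takeover).** *Fix $\rho>0$, a separated dataset, $\eta$, $T$ and $\epsilon>0$. Let $Z\subset\mathcal X$ be a finite set that contains none of $x_{1,2},\dots,x_{1,J}$, and let $v(1),\dots,v(T)\in\mathbb R^Z$ be arbitrary. There is a constant $C$, depending only on these objects, with the following property.*

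*Suppose that $h\le1/C$, that $Kh^2\ge C$, and that the network is wide. Let clients $2,\dots,N$ use any exact attacks. Then there is a $\rho$-bounded adversary at client 1, which perturbs only $x_{1,1}$, such that*
$$|f_{U(t)}(z)-v_z(t)|\le\epsilon\qquad\text{for all }z\in Z\text{ and }t\in[T].$$

**Corollary 4.3 (Threshold).** *Let $N\ge2$, and let clients $2,\dots,N$ use the worst-case attack. Fix $\epsilon\in(0,1)$, $M>0$ and $T\ge16R^2/(\eta\epsilon^2)$. Let $h\to0$, with $K\ge1/h$ and wide networks.*

1. *If $Kh^2\to0$, then eventually, under every $\rho$-bounded adversary at client 1, the quantity $\frac1N\sum_{c\ge2}\mathcal L_c(f_{U(t)})$ has average at most $\epsilon$ over $t<T$.*
2. *If $Kh^2\to\infty$, then eventually some adversary that perturbs only $x_{1,1}$ achieves $|f_{U(t)}(x_{c,j})-y_{c,j}|\ge M$ for all $c\ge2$, $j\in[J]$ and $t\in[T]$.*

Part 1 follows from Theorem 4.1. Part 2 is Theorem 4.2 with $Z$ the inputs of clients $2,\dots,N$ and targets $y_{c,j}+M+1$.

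**Discussion.** At $K=1$ the algorithm is centralized adversarial training. Theorem 4.1 then protects the exact clients up to error $O(h)$, so the vulnerability comes from the local steps.

The factor $\sqrt K$ cannot be replaced by any function that is $o(\sqrt K)$. To see this, fix $T\ge2$ and distant targets, take $K=\lceil C/h^2\rceil$ in Theorem 4.2, and let $h\to0$.

The worst-case attack causes no such drift. If all clients use it, then $h=\epsilon/6$, $\eta=1$ and $T\ge16R^2/\epsilon^2$ give average robust loss at most $\epsilon$ for every $K$.

Theorem 4.1 of [LSY22] asserts convergence for every $K$ and every sufficiently large $m$ when $\eta_{\mathrm{local}}=1/K$. In the August 2022 version, its existence step gives a comparator at distance of order $m^{-2/3}$ from the initialization, while its convergence step requires order $m^{-3/4}$. The statement itself fails.

**Proposition 4.4.** *Take $N=J=1$, the label $1$, the loss $\frac12|f(x)-y|$, and no perturbation. Let $K=2\lfloor m^{1/3}/200\rfloor$ and $\eta_{\mathrm{local}}=1/K$. With probability tending to one as $m\to\infty$, the loss of $f_{U(t)}$ is at least $1/4$ for every $t\ge0$ and every $\eta_{\mathrm{global}}>0$.*

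## 5 Proof Sketch

### 5.1 The pseudo-network

The signs $s_j$ depend discontinuously on the weights, so two separate runs need not stay close. We instead copy the points and signs of the real run into $\mathcal H$.

**Definition 5.1 (Kernel pseudo-network).** To each weight matrix in the run we attach a function $g\in\mathcal H$. Initially $g(0)=0$. A local step adds $\frac hJ\sum_js_j\Phi_{\tilde x_{c,j}}$, with the points and signs of the real step. The server sets
$$g(t+1)=(1-\eta)g(t)+\frac\eta N\sum_{c=1}^Ng_c(t,K).\tag{1}$$

By Lemma C.1, each network in the run is uniformly within
$$\xi:=h^2/(6K)$$
of its pseudo-network. We call $\|g-f^*\|^2$ the *energy*.

### 5.2 Convergence

A local step raises the energy by at most $O(h^2)$, which gives the term $h\sqrt K$. For an exact attack these gains telescope. Energy is gained only when a step overshoots the labels, and an exact attack finds at least that overshoot at the next step.

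### 5.3 Takeover

The adversary makes alternating steps add up. Near a point $u$, it shifts the input slightly in a direction $\mathbf n$ when the sign will be positive, and in the direction $-\mathbf n$ when it will be negative. The main parts of these steps cancel, and a small *dipole* remains.

Repeating this at two fixed points fails, because the kernel has a cusp and the network becomes steep between them. We therefore choose the points from two parallel 2-spheres. Averaging over a 2-sphere smooths the cusp. This lets us prove that one of any two consecutive steps can be shifted by order $h$. Each such step contributes order $h^2$, so order $h^{-2}$ steps build any prescribed dipole.

One dipole has only $d-2$ degrees of freedom, so the adversary visits several sites in its ball. Each $\Phi_z$ is analytic except for its cusp at $z$. This implies that at most $|Z|$ sites control all the predictions on $Z$.

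**Combining the results.** The adversary can thus choose the values of client 1's model on $Z$. It chooses them so that the server's average equals $v(t)$.

## 6 Conclusion

In FAL, a bound on the size of the perturbations protects the other clients when $Kh^2$ is small and offers no such protection when $Kh^2$ is large. Exact attacks are safe for every $K$.

The results concern the absolute loss with a constant step size, and the width grows polynomially with $K$. The adversary of Theorem 4.2 has full information and does not try to maximize the loss. Its constant $C$ is not explicit and depends on $T$. We leave open the best dependence on $T$, and whether a takeover is possible using only perturbations that increase the loss.

---

# Appendix

**Roadmap.** Section A lists two tools, and Section B collects properties of the kernel. Section C compares the network with its pseudo-network. Sections D, E and F prove Theorem 4.1, Theorem 4.2 and Proposition 4.4, respectively.

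## A Tools from Previous Work

**Lemma A.1** (Vapnik–Chervonenkis; see [DGL96, Chapters 12–13]). *Consider a class of events of VC dimension $V$ and $m$ independent samples. With probability at least $1-8(m+1)^Ve^{-m\varepsilon^2/32}$, every empirical frequency is within $\varepsilon$ of the corresponding probability.*

**Lemma A.2** (Funk–Hecke formula for monomials; see [AM14]). *On $S^D$ with the uniform probability measure, the kernel $\langle u,u'\rangle^j$ acts on spherical harmonics of degree $n$ with eigenvalue*
$$\frac{\Gamma(\frac{D+1}2)\;j!}{2^j\,(\frac{j-n}2)!\;\Gamma(\frac{j+n+D+1}2)}$$
*if $j-n$ is even and nonnegative, and with eigenvalue $0$ otherwise.*

## B Preliminaries

Write $x=(\frac{\sqrt3}2\bar x,\frac12)$ with $\bar x\in S^{d-2}$. Then $\Phi(x,x')=\kappa(\langle\bar x,\bar x'\rangle)$, where
$$\kappa(t)=\frac{1+3t}4\Big(\frac12+\frac1\pi\arcsin\frac{5+3t}8\Big).$$
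This function is analytic at every point of $[-1,1)$. Its Taylor coefficients $\kappa_j$ at $0$ are nonnegative and sum to $1$, and $\kappa_0>0$.

We write $F\succeq G$ if all Taylor coefficients of $F-G$ at $t=0$ are nonnegative. Put $A_i=4^{-i}\binom{2i}i$. This sequence is decreasing and of order $(i+1)^{-1/2}$.

**Lemma B.1.**

(a) *There are absolute constants $c_1,c_2>0$ such that $\kappa'\succeq c_1(1-t)^{-1/2}$, and $\kappa'(t)\le c_2(1-t)^{-1/2}$ on $[0,1)$.*

(b) *The function $\Phi_z$ is analytic on $\mathcal X\setminus\{z\}$ and is not differentiable at $z$. In particular, kernel functions at distinct points are linearly independent.*

(c) *The space $\mathcal H$ contains $C^\infty(\mathcal X)$. In particular, $f^*$ exists.*

Facts of this kind are standard for ReLU kernels [BB21]. We verify them for this particular kernel.

*Proof.* (a) Let $s=(5+3t)/8$, so that $1-s=\frac38(1-t)$. Differentiation gives the upper bound, and also $\kappa'\succeq\frac3{32\pi}(1-s^2)^{-1/2}$. For $i\ge1$ we have $s^{2i}\succeq\frac58s^{2i-1}$ and $A_{2i-1},A_{2i}\le A_i$. Hence
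$$\tfrac{13}5(1-s^2)^{-1/2}=\tfrac{13}5\sum_iA_is^{2i}\succeq\sum_iA_is^i=(1-s)^{-1/2}.$$

(b) Analyticity follows from that of $\kappa$. By (a), $1-\kappa(t)\ge2c_1\sqrt{1-t}$ on $[0,1]$. So $\Phi_z$ decreases at a linear rate in every direction away from $z$, and it is not differentiable there.

(c) By (a), $\kappa_j=\Omega((j+1)^{-3/2})$. Apply Lemma A.2 with $D=d-2$, and keep only the term $j=n^2$. By Stirling's formula, the eigenvalue of $\Phi$ in degree $n$ is $\Omega_d((n+1)^{-D-3})$. The harmonic components of a smooth function decay faster than every power of $n$, so its $\mathcal H$-norm is finite. Finally, the balls $\mathcal B(x_{c,j},\rho)$ are compact and disjoint, so some smooth function takes the required values on them. ∎

## C Real Approximates Pseudo

**Lemma C.1.** *Suppose the network is wide. With probability $1-\exp(-\Omega(m^{1/3}))$, the following holds for every adversary. Each weight matrix $W$ in the run and its pseudo-network $g$ satisfy $\|f_W-g\|_\infty\le\xi$.*

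*Proof.* Let $z_r(x)=\langle U_r(0),x\rangle+b_r$ and $P(x,x')=\Pr[z_r(x)\ge0,\ z_r(x')\ge0]$. The Gaussian orthant formula gives $\Phi(x,x')=2\langle x,x'\rangle P(x,x')$. With the stated probability, three properties hold.

1. $\|f_{U(0)}\|_\infty=O(m^{-1/6})$.
2. For all $x$ and $\beta\ge0$, the fraction of neurons with $|z_r(x)|\le\beta$ is at most $\beta\sqrt m+m^{-1/4}$.
3. For all $x$ and $x'$,
$$\Big|\frac1m\sum_r(m^{1/3}a_r)^2\,\mathbb 1\{z_r(x)\ge0,\ z_r(x')\ge0\}-\frac13P(x,x')\Big|\le m^{-1/4}.$$

Properties 2 and 3 follow from Lemma A.1 for classes of VC dimension $O(d)$. For property 3, first write $(m^{1/3}a_r)^2=\int_0^1\mathbb 1\{(m^{1/3}a_r)^2\ge\theta\}\,d\theta$.

For property 1, condition on $U(0)$ and $b$ having operator norms at most $3$. This fails with probability $e^{-\Omega(m)}$. Then $\sum_r\sigma(z_r(x))^2\le36$, and $f_{U(0)}$ is $3m^{1/6}$-Lipschitz. Hoeffding's inequality gives
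$$\Pr\big[|f_{U(0)}(x)|>m^{-1/6}\big]\le2e^{-m^{1/3}/72}.$$
A union bound over an $m^{-1/3}$-net proves property 1.

Now unroll the run, and put $\Lambda=TKh$. We obtain
$$g=\sum_l\alpha_l\Phi_{w_l},\qquad W_r-U_r(0)=6m^{-1/3}a_r\sum_l\alpha_lI_{r,l}\,w_l,\qquad\sum_l|\alpha_l|\le\Lambda.$$
Here $I_{r,l}$ indicates that neuron $r$ was active at $w_l$ when that point was used. So every neuron stays within $\beta=6\Lambda m^{-2/3}$ of its initial value. Consequently
$$f_W(x)-f_{U(0)}(x)=\sum_l\alpha_l\langle w_l,x\rangle\,\frac6m\sum_r(m^{1/3}a_r)^2I_{r,l}\,I_r(x),$$
where $I_r(x)\in[0,1]$ is a difference quotient of $\sigma$.

If $|z_r(x)|>\beta$ and $|z_r(w_l)|>\beta$, then $I_{r,l}I_r(x)=\mathbb 1\{z_r(w_l)\ge0,\ z_r(x)\ge0\}$. Properties 1–3 therefore give
$$\|f_W-g\|_\infty=O\big((1+\Lambda^2)m^{-1/6}\big).$$
For a wide network this is at most $\xi$. ∎

Sections D and E are deterministic on this event.

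## D Convergence

### D.1 Convergence result

**Lemma D.1 (Local progress).** *Consider $n\le K$ consecutive steps of one client within a round, with pseudo-networks $g_0,\dots,g_n$. Let $f^\circ\in\mathcal H$ equal the label at every point used in these steps, and put $e_k=g_k-f^\circ$. Let $\ell_k$ be the mean absolute loss of the real network on the points of step $k$, before that step.*

(a) *For every adversary,*
$$\|e_{k+1}\|^2\le\|e_k\|^2-2h\ell_k+h^2+2h\xi\le\|e_k\|^2-2h\ell_k+2h^2.$$

(b) *If the adversary is exact during these steps, then for every integer $0\le n'\le n$,*
$$\|e_n\|^2\le\|e_0\|^2-2n'h\ell_0+(n'h)^2+2h^2.$$

*Proof of Theorem 4.1.* Put $L_t=\frac1N\sum_{c\in\mathcal E}\mathcal L_c(f_{U(t)})$, and fix $n'\in[K]$. Take $f^\circ=f^*$. Apply part (b) to the clients in $\mathcal E$ and part (a) to the others. By (1) and convexity of the squared norm,
$$\|g(t+1)-f^*\|^2\le\|g(t)-f^*\|^2+\eta\Big(-2n'hL_t+(n'h)^2+2h^2+\frac{2Kh^2N_0}N\Big).$$
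Let $Q=R^2/(\eta T)+2Kh^2N_0/N$. Summing over $t$ gives
$$\frac1T\sum_{t<T}L_t\le\frac Q{2n'h}+\frac{n'h}2+h.$$
Choose $n'=\min\{K,\lfloor\sqrt Q/h\rfloor+1\}$. Then $n'h\le\sqrt Q+h$, and
$$\frac Q{2n'h}\le\frac{\sqrt Q}2+\frac Q{2Kh}\le\frac{\sqrt Q}2+\frac{R^2}{2\eta TKh}+h.$$
The average of $L_t$ is thus at most $\sqrt Q+R^2/(2\eta TKh)+3h$. Subadditivity of the square root completes the proof. ∎

### D.2 Bounding local progress

*Proof of Lemma D.1.* Let $w_j$ and $s_j$ be the points and signs of step $k$, and put $G_k=\frac1J\sum_js_j\Phi_{w_j}$. Then $e_{k+1}=e_k+hG_k$ and $\|G_k\|\le1$. By Lemma C.1 and the choice of signs,
$$\langle e_k,G_k\rangle=\frac1J\sum_js_j\big(g_k(w_j)-y_j\big)\le-\ell_k+\xi.$$
Expanding $\|e_k+hG_k\|^2$ proves (a).

Now suppose the adversary is exact. The points $w_j$ are still available at step $k+1$, so $\langle e_{k+1},G_k\rangle\le\ell_{k+1}+\xi$. For $k\le n-2$ this gives
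$$\|e_{k+1}\|^2-\|e_k\|^2=h\langle e_k+e_{k+1},G_k\rangle\le h(\ell_{k+1}-\ell_k)+2h\xi.\tag{2}$$

In $k$ steps the real network moves by at most $kh+2\xi$ in supremum norm. Exactness therefore also gives $\ell_k\ge\ell_0-kh-2\xi$. Summing the first inequality of (a) over $k<n'$ yields
$$\|e_{n'}\|^2\le\|e_0\|^2-2n'h\ell_0+(n'h)^2+6n'h\xi.$$

If $n'<n$, sum (2) over $n'\le k\le n-2$, and use (a) for $k=n-1$. The loss terms add up to $-h(\ell_{n'}+\ell_{n-1})\le0$. Hence
$$\|e_n\|^2\le\|e_{n'}\|^2+h^2+2(n-n')h\xi.$$
Since $6nh\xi\le h^2$, part (b) follows. ∎

## E Takeover

| Section | Statement | Role | Statements used |
|---|---|---|---|
| E.2 | Theorem 4.2 | Controls the global model | Lemmas C.1, D.1, E.1 |
| E.3 | Lemma E.1 | Steers one client | Lemmas C.1, D.1, E.2–E.4 |
| E.4 | Lemma E.2 | Chooses the sites | Lemma B.1 |
| E.5 | Lemma E.3 | Computes the effect of a dipole | Lemma B.1 |
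| E.6 | Lemma E.4 | Smooths the cusp | Lemma B.1 |

### E.1 Definitions and notations

We identify $\mathcal X$ with $S^{d-2}\subset\mathbb R^{d-1}$ as in Section B, so that $\Phi(u,z)=\kappa(\langle u,z\rangle)$. We write $(x_j,y_j)$ for the examples of client 1 and put $X=\{x_2,\dots,x_J\}$. Let $\mathcal B_1$ be the perturbation ball of $x_1$. We may assume $Z\ne\emptyset$.

Let $\psi$ be a finite combination of kernel functions. Its *regular gradient* $\nabla^\circ\psi(u)\in u^\perp$ is its spherical gradient at $u$ after the term in $\Phi_u$, if any, has been deleted.

For $u\notin X$, let $E_u=\operatorname{span}(\Phi_u,\Phi_{x_2},\dots,\Phi_{x_J})$. Let $P_u$ be the orthogonal projection onto $E_u^\perp$. Thus $P_u\psi$ vanishes at $u$ and on $X$. We call $u$ *non-resonant* if
$$\nu(u):=\min_{s\in\{\pm1\}^J}\Big|s_1+\sum_{j\ge2}s_j\Phi(u,x_j)\Big|>0.$$

The *ring* of radius $\lambda\in(0,1/2]$ about $u$ consists of the points
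$$w(\omega)=\sqrt{1-\lambda^2}\,u+\lambda\omega,\qquad\omega\in u^\perp,\ \|\omega\|=1.$$
By Lemma B.1(a), $\|\Phi_w-\Phi_u\|=O(\sqrt\lambda)$ on the ring. The *dipole* of $\Delta=\sum_l\alpha_l\Phi_{w(\omega_l)}$ is $p(\Delta)=\lambda\sum_l\alpha_l\omega_l$.

For each unit vector $\mathbf n\in u^\perp$, fix a three-dimensional subspace $F$ orthogonal to $u$ and $\mathbf n$. This is possible because $d\ge6$. For $|\tau|\le1/2$, define the 2-sphere
$$\Gamma_\tau=\big\{w\big(\tau\mathbf n+\sqrt{1-\tau^2}\,\omega'\big):\ \omega'\in F,\ \|\omega'\|=1\big\}.$$
Let $\varphi_\tau\in\mathcal H$ be the average of $\Phi_w$ over $w\in\Gamma_\tau$. Then $\langle g,\varphi_\tau\rangle$ is the average of $g$ over $\Gamma_\tau$.

### E.2 Takeover result

**Lemma E.1 (Steering).** *Fix the data, $\rho$ and $Z$. For all $B,\epsilon>0$ there is a constant $C$ such that the following holds when $h\le1/C$ and $Kh^2\ge C$. Suppose client 1 starts a round from a pseudo-network $g_0$ with $\|g_0-f^*\|\le B$, and let $v\in[-B,B]^Z$. By perturbing only $x_1$, the adversary can ensure that*
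$$\max_{z\in Z}|g_K(z)-v_z|\le\epsilon\qquad\text{and}\qquad\|g_K-f^*\|\le C.$$

*Proof of Theorem 4.2.* We construct by induction bounds $\|g(t)-f^*\|\le B_t$ that do not depend on $h$, $K$ or $m$. We start with $B_0=R$.

In round $t$, the outputs of the clients $c\ge2$ are determined by $U(t)$, so the adversary can compute them. By Lemma D.1(b) with $n'=0$, they satisfy $\|g_c(t,K)-f^*\|\le B_t+2$. Define $v'\in\mathbb R^Z$ by
$$(1-\eta)\,g(t)(z)+\frac\eta N\Big(v'_z+\sum_{c\ge2}g_c(t,K)(z)\Big)=v_z(t+1).$$
The entries of $v'$ are bounded in terms of $B_t$, $R$, $N$, $\eta$ and $v(t+1)$.

Apply Lemma E.1 with target $v'$ and accuracy $\epsilon/2$, and call the resulting constant $C_t$. By (1), $g(t+1)$ is within $\epsilon/2$ of $v(t+1)$ on $Z$. We may take $B_{t+1}=\max\{B_t+2,C_t\}$.

Let $C$ be the maximum of $2/\epsilon$ and the constants $C_t$ for $t<T$. Then $\xi\le\epsilon/2$, and Lemma C.1 finishes the proof. ∎

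### E.3 Steering one client

*Proof of Lemma E.1.* Lemma E.2 provides non-resonant sites $u_1,\dots,u_q$ in the interior of $\mathcal B_1$. Put $\psi_z^0=\Phi_z$ and $\psi_z^i=P_{u_i}\psi_z^{i-1}$. By that lemma, there are vectors $p_i^*\in u_i^\perp$ with
$$\sum_{i=1}^q\langle p_i^*,\nabla^\circ\psi_z^i(u_i)\rangle=v_z-f^*(z)-\langle g_0-f^*,\psi_z^q\rangle\qquad(z\in Z).\tag{3}$$
We can choose them with $\|p_i^*\|\le P$, where $P\ge1$ depends only on $B$ and the fixed objects.

Below, implied constants may depend on $B$ and the fixed objects, including the sites. They do not depend on $\lambda$, $h$, $K$, $m$, $g_0$ or $v$. We take $\lambda$ sufficiently small, so that in particular all the rings lie in $\mathcal B_1$. We assume $h\le\lambda/2$ and set
$$\tau=h\sqrt\lambda.$$
Note that $\xi\le h\lambda$.

**The strategy.** The adversary runs stages $i=q,q-1,\dots,1$. Stage $i$ has two phases. We abbreviate $u=u_i$ and $p^*=p_i^*$.

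*Pumping.* Let $\Delta$ be the sum of the terms $\frac hJs_1\Phi_w$ contributed so far in this phase by the perturbed example, and let $p=p(\Delta)$. While $\|p^*-p\|>\lambda^{1/4}$, set $\mathbf n=(p^*-p)/\|p^*-p\|$ and play a *block* of two steps with this $\mathbf n$. In each step, with $f$ the current real network, use the first rule that applies:

1. If some $w\in\Gamma_\tau$ has $f(w)<y_1$, play it.
2. If some $w\in\Gamma_{-\tau}$ has $f(w)\ge y_1$, play it.
3. Otherwise, play any point of $\Gamma_0$.

Rules 1 and 2 each increase $\langle p,\mathbf n\rangle$ by $\lambda h\tau/J$. Rule 3 leaves it unchanged.

*Settling.* Play $u$ for as long as the mean absolute loss on $u,x_2,\dots,x_J$ exceeds $\lambda$.

After stage 1, the adversary plays $u_1$ until the round ends.

**Step 1: duration and energy.** We show by induction over the stages that each lasts $O(h^{-2}\lambda^{-3/2})$ steps, and that throughout them
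$$\|g-f^*\|=O(\lambda^{-3/4}).\tag{4}$$
We take $C$ large enough that the resulting total number of steps is at most $K$.

Let $n_0=\lceil2JPh^{-2}\lambda^{-3/2}\rceil$. By Lemma D.1(a), the first $n_0$ blocks of a pumping phase raise the energy by $O(\lambda^{-3/2})$. So (4) holds during these blocks.

We claim that none of these blocks uses rule 3 twice. When rule 3 applies, $f\ge y_1$ on $\Gamma_\tau$ and $f<y_1$ on $\Gamma_{-\tau}$. Therefore
$$\langle g,\varphi_\tau\rangle\ge y_1-\xi,\qquad\langle g,\varphi_{-\tau}\rangle\le y_1+\xi.$$
Lemma E.4 gives $\|\varphi_{\pm\tau}-\varphi_0\|=O(\sqrt\lambda\,\tau)=O(h\lambda)$. Together with (4), this implies
$$|\langle g,\varphi_0\rangle-y_1|=O(h\lambda^{1/4}).\tag{5}$$
On the other hand, both $\varphi_0$ and $\Phi_w$ are within $O(\sqrt\lambda)$ of $\Phi_u$. So one step changes $\langle g,\varphi_0\rangle$ by
$$\frac hJ\Big(s_1+\sum_{j\ge2}s_j\Phi(u,x_j)+O(\sqrt\lambda)\Big).$$
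For small $\lambda$, this has absolute value at least $h\nu(u)/(2J)$. Hence (5) cannot hold before both steps of a block, which proves the claim.

Each block therefore increases $\langle p,\mathbf n\rangle$ by at least $h^2\lambda^{3/2}/J$. It moves $p$ by at most $2\lambda h/J$. Let $D$ and $D'$ be the values of $\|p^*-p\|$ before and after the block. Since $D>\lambda^{1/4}\ge4\sqrt\lambda$,
$$D'^2\le D^2-\frac{2Dh^2\lambda^{3/2}}J+\frac{4\lambda^2h^2}{J^2}\le D^2-\frac{Dh^2\lambda^{3/2}}J.$$
Thus $D'\le D-h^2\lambda^{3/2}/(2J)$, and pumping ends within $n_0$ blocks.

By Lemma D.1(a), each settling step lowers the energy by at least $2h\lambda-2h^2\ge h\lambda$. So settling preserves (4), and it lasts $O(h^{-1}\lambda^{-5/2})=O(h^{-2}\lambda^{-3/2})$ steps. This completes the induction.

**Step 2: the effect of the stages.** Consider $\Delta$ at the end of the pumping phase of stage $i$. We first bound its norm.

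The total change of $g$ during that phase is $\Delta'=\Delta+\sum_{j\ge2}\gamma_j\Phi_{x_j}$ for some scalars $\gamma_j$. By (4), $\|\Delta'\|=O(\lambda^{-3/4})$. By linear independence, there is a function $\chi_j\in E_u$ that equals $1$ at $x_j$ and vanishes at $u$ and at the other points of $X$. We have $p(\Delta)=O(1)$, so Lemma E.3 gives
$$|\gamma_j|=|\langle\Delta',\chi_j\rangle-\langle\Delta,\chi_j\rangle|\le O(\lambda^{-3/4})+O(\lambda)\|\Delta\|.$$
It follows that $\|\Delta\|\le O(\lambda^{-3/4})+O(\lambda)\|\Delta\|$. Hence $\|\Delta\|=O(\lambda^{-3/4})$.

Let $e^{(i)}$ be the value of $g-f^*$ at the end of stage $i$, and let $e^{(q+1)}=g_0-f^*$. The difference $e^{(i)}-e^{(i+1)}$ is $\Delta$ plus an element of $E_u$, and $\psi_z^i$ is orthogonal to $E_u$. We also have $\|p(\Delta)-p_i^*\|\le\lambda^{1/4}$. So Lemma E.3 gives
$$\langle e^{(i)}-e^{(i+1)},\psi_z^i\rangle=\langle p_i^*,\nabla^\circ\psi_z^i(u_i)\rangle+O(\lambda^{1/4}).$$
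After settling, $e^{(i)}$ is $O(\lambda)$ at $u_i$ and on $X$. Since $\psi_z^{i-1}-\psi_z^i$ is a fixed element of $E_{u_i}$,
$$\langle e^{(i)},\psi_z^{i-1}-\psi_z^i\rangle=O(\lambda).$$
Add the last two displays and sum over $i$. The left side telescopes to $e^{(1)}(z)-\langle e^{(q+1)},\psi_z^q\rangle$. By (3), the pseudo-network $\hat g$ at the end of stage 1 satisfies
$$\hat g(z)=v_z+O(\lambda^{1/4})\qquad(z\in Z).$$

**Step 3: the remaining steps.** Let $f^\circ=f^*+P_{u_1}(\hat g-f^*)$. This function equals the labels at $u_1$ and on $X$. Since $\hat g-f^*$ is $O(\lambda)$ at these points, $\|\hat g-f^\circ\|=O(\lambda)$.

For the rest of the round the adversary is exact, with one-point sets. Lemma D.1(b) with $n'=0$ gives $\|g_K-f^\circ\|^2\le O(\lambda^2)+2h^2$. Hence $\|g_K-\hat g\|=O(\lambda)$, however many steps remain.

We have shown that $g_K(z)=v_z+O(\lambda^{1/4})$ on $Z$ and that $\|g_K-f^*\|=O(\lambda^{-3/4})$. Fix $\lambda$ so that the first error is at most $\epsilon$. Then take $C$ to be a sufficiently large multiple of $\lambda^{-3/2}$. ∎

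### E.4 Choosing the sites

**Lemma E.2.** *There are $q\le|Z|$ distinct non-resonant points $u_1,\dots,u_q\notin Z\cup X$ in the interior of $\mathcal B_1$ with the following property. If $\psi_z^0=\Phi_z$ and $\psi_z^i=P_{u_i}\psi_z^{i-1}$, then the linear map*
$$\bigoplus_iu_i^\perp\to\mathbb R^Z,\qquad(p_i)_i\mapsto\Big(\sum_i\langle p_i,\nabla^\circ\psi_z^i(u_i)\rangle\Big)_{z\in Z}$$
*is onto.*

*Proof.* The sphere remains connected when finitely many points are removed. So an analytic function on such a punctured sphere is either identically zero, or nonzero on a dense open set.

No function $s_1+\sum_{j\ge2}s_j\Phi_{x_j}$ is identically zero. This is clear if $J=1$, and it follows from Lemma B.1(b) otherwise. Hence the non-resonant points contain a dense open set.

For $\theta\in\mathbb R^Z$, put $\psi_\theta^i=\sum_z\theta_z\psi_z^i$. Define
$$\mathcal N_i=\{\theta\in\mathbb R^Z:\nabla^\circ\psi_\theta^l(u_l)=0\text{ for all }1\le l\le i\}.$$
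The space $\mathcal N_q$ is the kernel of the transpose of our map. It suffices to show that, whenever $\mathcal N_{i-1}\ne\{0\}$, we can choose $u_i$ with $\dim\mathcal N_i<\dim\mathcal N_{i-1}$.

Take $0\ne\theta\in\mathcal N_{i-1}$, and take $z\in Z$ with $\theta_z\ne0$. Let $\phi_2,\dots,\phi_J$ be an orthonormal basis of $\operatorname{span}\{\Phi_x:x\in X\}$. Let $\Pi$ be the projection onto the orthogonal complement of this span. Put
$$\psi=\Pi\psi_\theta^{i-1},\qquad V(u)=\|\Pi\Phi_u\|^2=1-\sum_j\phi_j(u)^2.$$
By Lemma B.1(b), $V$ is positive and analytic outside $X$. The coefficient of $\Phi_z$ in $\psi$ is $\theta_z$, because the projections only add kernel functions at points outside $Z$. So $\psi$ is not differentiable at $z$.

Let $u$ lie outside $Z\cup X\cup\{u_1,\dots,u_{i-1}\}$. Then
$$P_u\psi_\theta^{i-1}=\psi-\frac{\psi(u)}{V(u)}\,\Pi\Phi_u,\qquad\nabla^\circ(\Pi\Phi_u)(u)=-\sum_j\phi_j(u)\nabla\phi_j(u)=\tfrac12\nabla V(u).$$
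Combining these identities gives
$$\nabla^\circ\big(P_u\psi_\theta^{i-1}\big)(u)=\sqrt{V(u)}\;\nabla\big(\psi/\sqrt V\big)(u).$$

Suppose this analytic vector field vanished identically. Then $\psi$ would be a constant multiple of $\sqrt V$ on the punctured sphere, and by continuity also at $z$. That is impossible, because $\sqrt V$ is smooth at $z$ and $\psi$ is not.

The field is therefore nonzero on a dense open set. Choose $u_i$ in this set, non-resonant and interior to $\mathcal B_1$. Then $\theta\notin\mathcal N_i$. ∎

### E.5 The effect of a dipole

The next lemma is a multipole expansion for $\Phi$.

**Lemma E.3.** *Fix $u$ and a finite combination $\psi$ of kernel functions with $\psi(u)=0$. For all sufficiently small $\lambda$, every finite combination $\Delta$ of kernel functions on the ring of radius $\lambda$ about $u$ satisfies*
$$\langle\Delta,\psi\rangle=\langle p(\Delta),\nabla^\circ\psi(u)\rangle+O(\lambda\|\Delta\|).$$
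*The implied constant depends only on $u$ and $\psi$.*

*Proof.* Write $\Delta=\sum_l\alpha_l\Phi_{w(\omega_l)}$, and let $M_j=\sum_l\alpha_l\omega_l^{\otimes j}$. Then $p(\Delta)=\lambda M_1$. Expanding $\kappa(1-\lambda^2+\lambda^2\langle\omega,\omega'\rangle)$ in powers of $\langle\omega,\omega'\rangle$ gives
$$\|\Delta\|^2=\sum_{j\ge0}\beta_j\|M_j\|_F^2,\qquad\beta_j=\frac{\lambda^{2j}\kappa^{(j)}(1-\lambda^2)}{j!}.$$
We have $\beta_0\ge\kappa_0$. For $j\ge1$, differentiating the coefficientwise bound of Lemma B.1(a) gives $\beta_j\ge c_1\lambda A_{j-1}/j$. Therefore
$$|M_0|=O(\|\Delta\|),\qquad\|M_j\|_F=O\big(j^{3/4}\lambda^{-1/2}\|\Delta\|\big)\quad(j\ge1).\tag{6}$$

Let $z\ne u$ and $t=\langle u,z\rangle<1$. Since $\kappa$ is analytic at $t$, for small $\lambda$ we have
$$\Delta(z)=\sum_{j\ge0}\frac{\lambda^j\kappa^{(j)}(\sqrt{1-\lambda^2}\,t)}{j!}\,\langle M_j,z^{\otimes j}\rangle.$$
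By Cauchy's estimates, the $j$th coefficient is at most $C_z(C_z\lambda)^j$ in absolute value, for a constant $C_z$. By (6), the terms with $j\ge2$ sum to $O(\lambda^{3/2}\|\Delta\|)$. Replacing $\sqrt{1-\lambda^2}\,t$ by $t$ in the first two terms costs $O(\lambda^2\|\Delta\|)$. Hence
$$\Delta(z)=M_0\Phi_z(u)+\langle p(\Delta),\nabla^\circ\Phi_z(u)\rangle+O(\lambda\|\Delta\|).$$

The same formula holds for $z=u$, because $\Delta(u)=M_0\kappa(\sqrt{1-\lambda^2})=M_0(1+O(\lambda))$. Now sum over the terms of $\psi$. The coefficient of $M_0$ is $\psi(u)=0$. ∎

### E.6 Smoothing the cusp

**Lemma E.4.** *We have $\|\varphi_\tau-\varphi_0\|=O(\sqrt\lambda\,|\tau|)$, with an absolute constant.*

*Proof.* Put $H(a)=\kappa(1-\lambda^2(1-a))$. By Lemma B.1(a), $0\le H'(a)\le c_2\lambda(1-a)^{-1/2}$ on $[-1,1)$.

The inner product $\theta$ of two independent uniform points of the unit 2-sphere is uniform on $[-1,1]$. So
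$$\|\varphi_\tau-\varphi_0\|^2=\mathbb E\big[H(\theta+\tau^2(1-\theta))-H(\theta)\big]+2\,\mathbb E\big[H(\theta)-H(\sqrt{1-\tau^2}\,\theta)\big].$$
The first integrand is at most
$$\frac{c_2\lambda\,\tau^2(1-\theta)}{\sqrt{(1-\tau^2)(1-\theta)}}=O(\lambda\tau^2).$$
The second integrand is nonpositive for $\theta\le0$. For $\theta>0$ it is at most $c_2\lambda\tau^2(1-\theta)^{-1/2}$, which is integrable. The sum is therefore $O(\lambda\tau^2)$. ∎

## F The Step Size $1/K$

*Proof of Proposition 4.4.* Let $x$ be the training input, and write $z_r$ for the pre-activation of neuron $r$ at $x$. Put $\theta=1/(2K)$. For large $m$, we have $50m^{-1/3}\le\theta\le100m^{-1/3}$. A local step with sign $s$ adds $s\theta a_r$ to each $z_r\ge0$ and leaves the other pre-activations unchanged.

Let $I=\{r:a_r<0,\ 0\le z_r(0)<\theta|a_r|\}$. A neuron belongs to $I$ with probability $O(m^{-1/6})$, and in that case $|a_r|z_r(0)=O(1/m)$. With probability tending to one,
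$$|f_{U(0)}(x)|\le\frac14,\qquad\sum_{r\in I}|a_r|z_r(0)\le\frac14,\qquad\theta\sum_{r:\,a_r>0,\ z_r(0)\ge0}a_r^2\ge2.$$
The first bound is property 1 in the proof of Lemma C.1. The second follows from Markov's inequality. The third follows from the law of large numbers, since its left side has mean at least $50/12$.

Call a state *stalled* if $z_r=z_r(0)$ for $r\notin I$ and $z_r\le z_r(0)$ for $r\in I$. The initial state is stalled, and every stalled state has $-1/4\le f(x)\le1/2$.

From a stalled state, the next step has $s=1$. No term $a_r\sigma(z_r)$ decreases, so $f(x)$ rises to at least $7/4$. After this step every neuron in $I$ is inactive, and no other neuron has changed its activation. The following step has $s=-1$, and it returns every neuron outside $I$ to its initial value. The state is stalled again.

Since $K$ is even, a full local run leaves $z_r$ unchanged for $r\notin I$ and does not increase it for $r\in I$. So the server's state stays stalled for every $\eta_{\mathrm{global}}>0$. Hence $\frac12|f_{U(t)}(x)-1|\ge\frac14$ for all $t$. ∎

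Only one point is ever used here, so the proposition also covers the variant that retains earlier points of the round.
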